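# A Short Convergence Proof for Generalized Tensor Completion with Non-Random Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cai, Sun and Zhang (2025) estimate a low-rank tensor by alternately maximizing the joint likelihood of the observed entries and the missingness mask. Their main theorem bounds the error of each iterate by a geometric term plus a statistical term. We show that this theorem is false as stated, and we give a short proof of a corrected version for bounded rank and bounded signal. The corrected version keeps the algorithm and the statistical rate, reuses the data at every step, and needs a slightly weaker signal strength. The proof applies one elementary contraction lemma twice and compares the iterates with those of the noiseless algorithm. Its only external tool is Bernstein's inequality.

## 1 Introduction

In recommender systems and similar applications, the chance of observing an entry of a tensor can depend on the value behind it. Zhang, Cai, Sun and Zhang (2025), henceforth ZCSZ, describe such data by an exponential family for the entries and a logistic model for the mask. Both are driven by one tensor of low CP rank. Their Theorem 2, with Theorem 1 as its rank-one case, states that alternating maximization converges geometrically up to a statistical error.

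That statement cannot be proved at full strength, because it is false. Its conditions allow the missingness parameters to be unidentifiable. They also allow very unequal observation probabilities, under which no estimator attains the stated rate. The initial radius $1/2$ and the coefficient $1$ in front of the geometric term fail as well.

This paper proves a corrected theorem and gives counterexamples that explain the corrections. The result falls short of the original statement in two further respects that the counterexamples do not fully account for. We treat the rank as bounded, and we do not let the observation probabilities tend to one. In the other direction, the result covers Poisson data and allows non-random missingness with only order $d^{3/2}\log d$ observed entries.

### 1.1 Related literature

One group of papers studies iterative methods for incomplete low-rank data. The common obstacle is to keep the iterates incoherent. Jain and Oh (2014) use fresh samples at each step. Cai et al. (2022) and Huang and Gu (2026) analyze gradient descent through leave-one-out sequences. Chen et al. (2026) treat informative missingness for matrices and enforce incoherence by projection. Chen and Li (2024) obtain entrywise accuracy by refitting rows, an idea related to our row estimate.

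A second group concerns block minimization. Lemma S2 below is the standard sufficient-decrease argument of Luo and Tseng (1993) and Beck and Tetruashvili (2013). Viewing CP alternation locally as a Gauss–Seidel iteration modulo rescaling is due to Uschmajew (2012). Comparing a sample algorithm with its population version follows Balakrishnan et al. (2017).

The closest work is ZCSZ. According to their Section 3.2, their proof controls sample Hessians coordinate by coordinate and bounds gradient perturbations uniformly, first for rank one and then for general rank. Our comparison rests on that description, as we have not had access to their supplement. We need no lower bound on a sample Hessian and no separate argument for rank one, and we use none of their lemmas.

### 1.2 Notation

Tensors have size $d_1\times d_2\times d_3$, with $d=\max_m d_m$ and $N=d_1d_2d_3$. A cell is written $e=(i,j,k)$. The outer product is $\circ$, and $\sigma(x)=1/(1+\exp(-x))$. A star marks a true value. We write $x\asymp y$ when $x/y$ lies between two positive constants.

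Section 2 recalls the model and the algorithm. Section 3 states the corrected theorem, Section 4 gives the counterexamples, and Section 5 concludes. The complete proof is in the supplement at the end.

## 2 Model and Estimation

The signal is $\mathcal X=\sum_{r=1}^R\lambda_r\,u_r\circ v_r\circ w_r$, with positive weights and unit factors. The response $\mathcal Y_e$ has density proportional to $\exp[\{y\mathcal X_e-\psi(\mathcal X_e)\}/\phi_0]$. The family is fixed and nondegenerate, and $\psi$ is finite on $\mathbb R$, as it is for every sub-Gaussian family. Thus $\psi$ is analytic and $\psi''>0$.

The response is observed when $\mathcal D_e=1$, which has probability $\mathcal P_e=\sigma(\eta_e^*)$, where $\eta_e=b_0+b_1\mathcal X_e$. All the $\mathcal Y_e$ and $\mathcal D_e$ are independent. With $\theta=(b_0,b_1)$ and $\Theta$ the full parameter, the log-likelihood is

$$
\ell(\Theta)=\sum_e\Big[\mathcal D_e\frac{\mathcal Y_e\mathcal X_e-\psi(\mathcal X_e)}{\phi_0}+\mathcal D_e\eta_e-\log\{1+\exp(\eta_e)\}\Big].
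$$

**Algorithm 1 (ZCSZ).** One iteration consists of the following steps, each using the latest values of the other parameters.

1. For $r=1,\dots,R$: maximize $\ell$ over $u_r$ and rescale $u_r$ to unit length; do the same for $v_r$ and then $w_r$; then maximize over $\lambda_r>0$.
2. Maximize $\ell$ over $\theta$.

## 3 Theory

### 3.1 Non-asymptotic error bound

The error $\mathrm D(\Theta)$ of ZCSZ is the maximum of the Euclidean errors of the unit factors and the relative errors of $\lambda_r$, $b_0$ and $b_1$. The absolute error is used when $b_0^*$ or $b_1^*$ is zero. Let $\bar p$ and $\bar q$ be the smallest slice averages of $\mathcal P_e$ and $\mathcal P_e(1-\mathcal P_e)$. Their Theorem 2 asserts that, under their Conditions 1–4 and from an incoherent start in the ball $\mathrm D\le1/2$, with probability $1-o(1)$,

$$
\mathrm D(\Theta^{(t)})\le\rho^t\,\mathrm D(\Theta^{(0)})+C\,\mathrm{err},\qquad
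\mathrm{err}=\frac{(\psi'_{\max}+1)\lambda_{\max}\sqrt{d\log d}}{(\psi''_{\min}\sqrt{\bar p}+\sqrt{\bar q})\lambda_{\min}^2}.\tag{1}
$$

The extrema are over the true weights and over $|\psi'(\mathcal X_e^*)|$ and $\psi''(\mathcal X_e^*)$. Put

$$
\alpha=\frac{\lambda_{\max}}{\sqrt N},\qquad \varepsilon=\frac{\sqrt{d\log d}}{\lambda_{\max}\sqrt{\bar p}}.
$$

Define $\mathrm D_\alpha$ like $\mathrm D$, but with $|b_0-b_0^*|/\alpha$ and $|b_1-b_1^*|$ as the last two errors. Fix a constant $K\ge1$.

**Condition A.**

(a) $R\le K$, $\min_m d_m\ge d/K$ and $\lambda_{\max}\le K\lambda_{\min}$. The entries of the true factors are at most $K/\sqrt d$ in absolute value.

(b) In each mode, the Gram matrix of the $R$ true factors has smallest eigenvalue at least $1/K$.

(c) $\max_e|\mathcal X_e^*|\le K$.

Apart from the bound on $R$, part (a) is assumed by ZCSZ. Part (b) follows from their Condition 4, read with absolute inner products and constant $C_3<4$, because the off-diagonal row sums are then at most $C_3/4$. For Gaussian data, part (c) follows from their bound on the sub-Gaussian norm of $\mathcal Y_e$. For binary data it is an added restriction.

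**Condition B.** $|b_1^*|\le K$ and $b_0^*\le K$. If $R=1$, the entries of $\mathcal X^*$ have empirical variance at least $\alpha^2/K$.

There is no lower bound on $b_0^*$, so the mask may be very sparse. Conditions A and B do make all the $\mathcal P_e$ comparable to $\bar p$. For $R\ge2$, a variance bound holds automatically.

**Condition C.** $\varepsilon^2\sqrt d\le c_0$. Equivalently, $\lambda_{\max}\sqrt{\bar p}\ge c_0^{-1/2}d^{3/4}\sqrt{\log d}$.

Condition 3 of ZCSZ has $\log^2d$ in place of $\sqrt{\log d}$.

**Theorem 1.** *There are $c_0,r_0,C>0$ and $\rho\in(0,1)$, depending only on $K,\psi,\phi_0$, for which the following holds under Conditions A–C. Let $\Theta^{(0)}$ be nonrandom, with $\mathrm D_\alpha(\Theta^{(0)})\le r_0$ and factor entries at most $K/\sqrt d$ in absolute value. With probability at least $1-C/d$, every step of Algorithm 1 is well defined and*

$$
\mathrm D_\alpha(\Theta^{(t)})\le C\rho^t\,\mathrm D_\alpha(\Theta^{(0)})+C\varepsilon\qquad\text{for all }t\ge0.\tag{2}
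$$

*If also $\varepsilon\sqrt d\le K$, one such event serves all these starting values, so the start may depend on the data.*

Under Condition A(c) we have $\varepsilon\le C\,\mathrm{err}$, so (2) gives the rate in (1). If $b_1^*\ne0$, Condition 2 of ZCSZ gives $|b_1^*|\asymp1$ and $|b_0^*|\asymp\alpha$. Then $\mathrm D\asymp\mathrm D_\alpha$, and (2) becomes

$$
\mathrm D(\Theta^{(t)})\le C\rho^t\,\mathrm D(\Theta^{(0)})+C\,\mathrm{err}.
$$

If $b_1^*=0$, the left side of (2) still controls $\mathrm D$ whenever $b_0^*=0$ or $|b_0^*|\ge\alpha/K$.

### 3.2 Key technical challenges

The noise in the gradient has Euclidean size $O(\varepsilon)$ uniformly over incoherent parameters. The difficulty is to show that the iterates remain incoherent. For this, the noise must be small in every slice. That is true at a fixed parameter, but the iterates depend on the data.

Moving a distance $s$ from a fixed parameter changes the noise in any one slice by at most $C(1+\varepsilon\sqrt d)s$. The iterates of the noiseless algorithm are fixed parameters, and the actual iterates stay within $O(\varepsilon)$ of them. The noise in each slice is therefore $O(\varepsilon+\varepsilon^2\sqrt d)$, which Condition C makes small. What remains is a deterministic stability statement for the noiseless algorithm.

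## 4 Counterexamples

Take $d_1=d_2=d_3=d$ divisible by four. Let $a,a'\in\{\pm1\}^d$ be such that the four values of $(a_i,a_i')$ are equally frequent. Data are Gaussian with unit variance unless stated otherwise. Each example satisfies Conditions 1–4 of ZCSZ for large $d$, whatever the constants in their Conditions 2–4.

**Example 1 (identifiability).** Let $\mathcal X^*\equiv1$, so $R=1$. The values $\theta^*=(1,1)$ and $\theta^*=(1+s,1-s)$ give the same law for the data. For small fixed $s>0$, the first parameter is an admissible start for both. Since $\mathrm{err}\to0$, (1) with large $t$ would make one statistic converge to both $1$ and $1+s$. Hence Theorems 1 and 2 of ZCSZ are false.

**Example 2 (unbounded signal).** Take Bernoulli data, $A=3\log\log d$, $\tau=(\log d)/d$ and $\omega\in\{\pm1\}^d$. Set

$$
\mathcal X^*_{ijk}=(2A+\tau\omega_i)a_ia_ja_k+(A-\tau\omega_i)a_i'a_j'a_k',\qquad\theta^*=(3A,1).
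$$

A quarter of each slice has $\mathcal P_e=1/2$, and the other probabilities tend to one. Thus $\bar p\asymp\bar q\asymp1$, $\psi''_{\min}\asymp\log^{-9}d$ and $\mathrm{err}\asymp\sqrt{\log d}/(Ad)$. The parameter with $\tau=0$ is a start at distance $o(1)$ for every $\omega$.

For large $t$, (1) would estimate $\lambda_1^*u_1^*=\big(d(2A+\tau\omega_i)a_i\big)_i$ with squared error $O(d\log d)$. Since $d\tau=\log d$, rounding would recover all but $O(d/\log d)$ of the signs $\omega_i$.

However, flipping $\omega_i$ changes only those cells of slice $i$ where $|\mathcal X_e^*|$ and $\eta_e^*$ are at least $A-2\tau$. It changes each by $4\tau$. The Kullback–Leibler divergence is therefore $O(d^2\tau^2\exp(-A))=O(1/\log d)$. By Pinsker's inequality, for uniformly random $\omega$ every estimator gets each sign wrong with probability at least $1/2-o(1)$. This is Assouad's argument (Tsybakov, 2009), and it shows that no estimator attains the rate in (1).

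**Example 3 (radius).** Put $x=a/\sqrt d$, $y=a'/\sqrt d$ and $g=(2x+y)/\sqrt5$. In units of $d^{3/2}$, let $\mathcal X^*=x\circ x\circ x+10\,y\circ y\circ y$. Take $\theta^*=\theta^{(0)}=0$, and start from the components

$$
x\circ g\circ g\qquad\text{and}\qquad(4x+9y)\circ y\circ y .
$$

Then $\mathrm D(\Theta^{(0)})=(2-4/\sqrt5)^{1/2}<1/2$.

For the expected likelihood, the factor updates are least-squares steps. The first gives $u_1\propto\frac45x+\frac15(y-4x)=y/5$. The first iteration ends with the components $y\circ y\circ y$ and $9\,y\circ y\circ y$ and with $\theta=0$. This is a fixed point.

Every block problem along this path is strongly convex on bounded sets, uniformly in $d$. By Lemma S4 and induction over the steps, the sample path is within $o_P(1)$ of it in every rescaled coordinate, for any fixed number of steps. Hence $\|u_1^{(t)}-u_1^*\|_2\to\sqrt2$ in probability for every fixed $t\ge1$. The radius $1/2$ thus fails even with a constant in front of $\rho^t$.

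**Example 4 (coefficient and intercept).** Let $\mathcal X^*_{ijk}=\alpha a_i$, and start at the true factors and weight. Write $P_i$ for the observation probability in slice $i$. After the first maximization, the fitted value on that slice is, up to a uniform $o_P(1)$, the root $x_i$ of

$$
P_i(\alpha a_i-x)+b_1^{(0)}\{P_i-\sigma(b_0^{(0)}+b_1^{(0)}x)\}=0 .
$$

The vector $u^{(1)}$ is the normalized vector of these fitted values.

(i) Take $\alpha=0.1$, $\theta^*=(1,1)$ and $\theta^{(0)}=(1+s,1)$. Then $x_i=\alpha a_i-s(1-P_i)/(2-P_i)+O(s^2)$, with $P_i<0.8$. For small fixed $s>0$, the component of $u^{(1)}$ along the constant unit vector exceeds $1.5s$ in absolute value. So $\mathrm D(\Theta^{(1)})>1.5\,\mathrm D(\Theta^{(0)})$ with probability tending to one.

(ii) Take $\alpha=1/\log d$, $\theta^*=0$ and $\theta^{(0)}=(s,s)$. All the $x_i$ tend to one negative number. So $\|u^{(1)}-u^*\|_2\to\sqrt2$, however small $\mathrm D(\Theta^{(0)})=s$ is. This is why $\mathrm D_\alpha$ measures the intercept in units of $\alpha$.

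(iii) Take $\alpha=1$ and $\theta^*=(d,0)$. With probability tending to one, no entry is missing, and the $\theta$-step has no maximizer. Some upper bound on $b_0^*$ is therefore needed.

**Example 5 (data-dependent starts).** Let $\mathcal X^*_{ijk}=a_i$, $b_1^*=0$ and $\bar p=d^{-5/4}$. Let $J$ be the set of $j$ for which some cell $(1,j,k)$ is observed. With probability tending to one, $0<|J|=O(d^{3/4})$, and every slice $i\ne1$ has an observation with $j\notin J$.

Start at the truth, except that the coordinates of $v^*$ in $J$ are multiplied by a small $s>0$ and the vector is renormalized. This start is incoherent and has $\mathrm D=O(d^{-1/8})$. As $s\downarrow0$, the first coordinate of the least-squares update of $u$ diverges while the others stay bounded. A suitable data-dependent $s$ thus gives $\mathrm D(\Theta^{(1)})\ge1$.

## 5 Discussion

For bounded rank and signal, the rate proposed by ZCSZ holds for their algorithm from a sufficiently accurate start. The examples show that the added hypotheses they address cannot simply be deleted. They do not show that these hypotheses are the weakest possible. In particular, we prove nothing about growing rank or about observation probabilities that approach one slowly. Example 2 shows that a theory for strongly unequal probabilities needs a different rate or more than slice averages. We have not examined the initialization procedure or the hypothesis test of ZCSZ.

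## Supplement: Proof of Theorem 1

Write $p=\bar p$ and assume $c_0,r_0\le1$. The constants $c,C$ depend only on $K,\psi,\phi_0$ and, where a cube is involved, on its size.

### S1 Rescaling

For factor vectors and tensors, $\|\cdot\|^2$ now denotes the *mean* of the squared entries, and inner products and contractions are averaged accordingly. The symbol $|\cdot|$ denotes the Euclidean norm of a vector of bounded dimension. Put

$$
f_{r1}=\sqrt{d_1}\,\frac{\lambda_r}{\lambda_r^*}u_r,\quad f_{r2}=\sqrt{d_2}\,v_r,\quad f_{r3}=\sqrt{d_3}\,w_r,\quad
\beta=(\beta_0,\beta_1)=\Big(\frac{b_0-b_0^*}{\alpha},\,b_1-b_1^*\Big).
$$

Then $\mathcal X=\alpha\sum_r\gamma_r\,f_{r1}\circ f_{r2}\circ f_{r3}$, where $\gamma_r=\lambda_r^*/\lambda_{\max}\in[1/K,1]$.

Let $h_{rm}=f_{rm}-f_{rm}^*$ and $h=(h_{11},h_{12},h_{13},\dots,h_{R3},\beta)$. These are the $n=3R+1$ *blocks* of $h$. Set $\|h\|^2=\sum_{r,m}\|h_{rm}\|^2+|\beta|^2$. Gradients in $h$ refer to this norm, and $\|h\|_\infty$ is the largest absolute coordinate. When $u_r,v_r,w_r$ are unit vectors, $\|h\|\asymp\mathrm D_\alpha(\Theta)$.

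By Condition A(b), there are dual vectors $f^\#_{rm}$ with $\langle f^\#_{rm},f^*_{sm}\rangle=1\{r=s\}$ and $\|f^\#_{rm}\|\le\sqrt K$. Let $T=\mathcal X^*/\alpha$. Contracting $T$ with three dual vectors gives $\|T\|\ge c$. Together with Conditions A(c) and C, this yields

$$
\varepsilon^2\asymp\frac{\log d}{d^2p\alpha^2},\qquad \frac cd\le\alpha\le C,\qquad\frac cd\le\varepsilon\le1,\qquad pd^2\ge c\log d.\tag{S1}
$$

The entries of $T$ have variance at least $c$. For $R=1$ this is Condition B. For $R\ge2$, choose $s_1^2+s_2^2=1$ so that $x=s_1f^\#_{11}+s_2f^\#_{21}$ has mean zero. Contracting $T$ minus any constant with $x\circ f^\#_{r2}\circ f^\#_{r3}$ gives $s_r\gamma_r$ for $r=1,2$, which proves the claim.

**Losses.** Let $\hat\Phi_e$ be the negative log-likelihood of cell $e$, minus its value at the truth, divided by $p\alpha^2$. Let $\Phi_e=\mathbb E\hat\Phi_e$. Both are convex functions of

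$$
z_e=\frac{\mathcal X_e-\mathcal X_e^*}{\alpha},\qquad\zeta_e=\frac{\eta_e-\eta_e^*}{\alpha}=\beta_0+\beta_1T_e+(b_1^*+\beta_1)z_e .
$$

In these variables, $\Phi_e$ and its gradient vanish at $0$, and its Hessian is

$$
\mathrm{diag}\big\{\mathcal P_e\psi''(\mathcal X_e)/(p\phi_0),\ \sigma'(\eta_e)/p\big\}.
$$

For bounded $x$ we have $\sigma(b_0^*+x)\asymp\sigma'(b_0^*+x)\asymp p$, and $|\sigma''|\le\sigma'$. So on bounded sets this Hessian lies between $cI$ and $CI$, and the third derivatives are bounded. Let $\hat L(h)$ and $L(h)$ be the averages of $\hat\Phi_e$ and $\Phi_e$ over all cells, and put $H=\nabla^2L(0)$.

**Rows.** An index $i$ of mode $m$ defines a *row* $h(i)=(h_{1m}(i),\dots,h_{Rm}(i))$ and a slice of cells. We count $h(0)=\beta$ as one more row, whose slice is the whole tensor. The loss of cell $e=(i,j,k)$ depends only on $h_e=(h(i),h(j),h(k),h(0))$, and the average of $|h_e|^2$ is $\|h\|^2$.

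Let $L_i(x;h)$ be the average of $\Phi_e$ over the slice of row $i$, with $h(i)$ replaced by $x$. Define $\hat L_i$ likewise, and put $Q_i(x)=L_i(x;0)$. These functions are convex in $x$, because $(z_e,\zeta_e)$ is affine in each row. Row $i$ of $\nabla L(h)$ equals $\nabla L_i(h(i);h)$. Minimization over one block separates over its rows.

**The algorithm.** Rescaling a factor does not change the tensor fitted by the next unconstrained maximization. The $\lambda_r$-step restores the scale removed from $w_r$. So, provided the minimizers are unique and the factors are nonzero, one iteration minimizes $\hat L$ over the $n$ blocks in order and then applies

$$
\mathcal N:\ (f_{r1},f_{r2},f_{r3})\mapsto\big(\|f_{r2}\|\|f_{r3}\|f_{r1},\ f_{r2}/\|f_{r2}\|,\ f_{r3}/\|f_{r3}\|\big),\qquad r\le R.
$$

We regard $\mathcal N$ as a map of $h$, with $\mathcal N(0)=0$. Its derivative $\Pi$ at $0$ is a bounded projection. It removes the component along $f^*_{rm}$ from $y_{rm}$ for $m=2,3$, and adds the corresponding multiples of $f^*_{r1}$ to $y_{r1}$. For $h,h'$ in a fixed cube with $\|h\|,\|h'\|\le\delta\le1/2$, the formula for $\mathcal N$ gives

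$$
\|\mathcal N(h)-h\|_\infty\le C\delta,\qquad\|\mathcal N(h)-\mathcal N(h')-\Pi(h-h')\|\le C\delta\|h-h'\|.\tag{S2}
$$

**Lemma S1.** *For $h$ and $x$ in fixed cubes:*

(a) *$\|\nabla^2L(h)\|\le C$ and $\|\nabla^2L(h)-H\|\le C\|h\|_\infty$.*

(b) *The first and second derivatives of $L_i(\cdot\,;h)$ and $Q_i$ at $x$ differ by at most $C\|h\|$.*

(c) *$Q_i(0)=0$, $\nabla Q_i(0)=0$ and $cI\preceq\nabla^2Q_i(x)\preceq CI$.*

(d) *$\langle y,Hy\rangle\asymp\|\Pi y\|^2$ for all $y$.*

*Proof.* As a function of $h_e$, $\Phi_e$ has bounded derivatives up to order three. Averaging over cells gives (a), and averaging over a slice gives (b).

For (c), set all other rows to zero. Then $(z_e,\zeta_e)$ is linear in $x$, with mean square $\asymp|x|^2$ over the slice. For a factor row, the lower bound follows by contracting with dual vectors. For row $0$, it follows from the variance bound on $T$.

For (d), let $Jy$ be the derivative of $z$ at $0$ in direction $y$:

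$$
Jy=\sum_r\gamma_r\big(y_{r1}\circ f^*_{r2}\circ f^*_{r3}+f^*_{r1}\circ y_{r2}\circ f^*_{r3}+f^*_{r1}\circ f^*_{r2}\circ y_{r3}\big).
$$

If $\beta$ is the last block of $y$, then

$$
\langle y,Hy\rangle\asymp\|Jy\|^2+\|\beta_0+\beta_1T+b_1^*Jy\|^2\asymp\|Jy\|^2+|\beta|^2 .
$$

Since $J\Pi=J$, we may assume $y=\Pi y$. Contract $Jy$ with the $r$th dual vectors in the two modes other than $m$. The result is $\gamma_r(y_{rm}+sf^*_{rm})$ for some scalar $s$. For $m=2,3$ the two terms are orthogonal, so $\|y_{rm}\|\le C\|Jy\|$. For $m=1$ we have $|s|\le C(\|y_{r2}\|+\|y_{r3}\|)$, and the same bound follows. The inequality $\|Jy\|\le C\|y\|$ is immediate. ∎

### S2 Stability of the noiseless algorithm

Write $\nabla_l$ for the gradient in block $l$.

**Lemma S2.** *Let $Q\ge0$ be a $C^2$ function on a convex set in a Euclidean space with $n$ orthogonal blocks. Suppose that $\|\nabla^2Q\|\le C$, that the diagonal blocks of $\nabla^2Q$ are at least $cI$, and that $Q\le C\|\nabla Q\|^2$. Let $x^l$ differ from $x^{l-1}$ only in block $l$, with $\|\nabla_lQ(x^l)\|\le s$. Then*

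$$
Q(x^l)\le Q(x^0)+C's^2,\qquad Q(x^n)\le\rho_0Q(x^0)+C's^2,
$$

*where $C'$ and $\rho_0<1$ depend only on $c,C,n$.*

*Proof.* Strong convexity in block $l$ gives

$$
Q(x^{l-1})-Q(x^l)\ge\tfrac c4\|x^l-x^{l-1}\|^2-s^2/c .
$$

Summing proves the first claim. Also $\|\nabla_lQ(x^n)\|\le s+C\|x^n-x^0\|$ for every $l$. Hence

$$
Q(x^n)\le C'(\|x^n-x^0\|^2+s^2)\le C''\{Q(x^0)-Q(x^n)\}+C''s^2 .
$$

Rearranging proves the second claim. ∎

Put $E(h)=\max_iQ_i(h(i))$. The starting values in Theorem 1 have $\|h\|_\infty\le3K$. Let $E_0$ be a constant that bounds $E$ on that cube. By Lemma S1(c) on the unit cube and convexity, $Q_i(x)\ge c\|x\|_\infty$ whenever $\|x\|_\infty\ge1$. We can therefore fix $M\ge1$ such that $Q_i(x)\ge E_0+2$ whenever $\|x\|_\infty\ge M$. Let $\mathcal B=\{\|h\|_\infty\le M\}$. From now on, constants refer to the cube $2\mathcal B$.

Let $0<\nu\le\delta$ be small constants, to be chosen. Call $h$ *good* if $\|h\|\le\delta$ and $E(h)\le E_0+1$. Good points lie in the interior of $\mathcal B$.

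Take a good $h$, a block, and one of its rows $i$. Move from $h(i)$ along a ray in the coordinates of that block until the ray reaches $\|x\|_\infty=M$. The convex function $Q_i$ rises by at least $1$ over a bounded distance, so its slope at the exit point is at least $c$. By Lemma S1(b), for small $\delta$,

$$
\text{the slope of }L_i(\cdot\,;h)\text{ at the exit point exceeds }\nu.\tag{S3}
$$

A *$\nu$-path* is a finite or infinite sequence that starts at some $h_0$ with $\|h_0\|\le\nu$ and $\|h_0\|_\infty\le3K$. It changes the blocks one at a time in cyclic order, and applies $\mathcal N$ after each complete sweep. After block $l$ is changed, every row of the *residual* $\nabla_lL$ at the new point must have length at most $\nu$. A point has *time* $t$ if $t$ normalizations have been performed. The first point of time $t$ is denoted by $h_t$. The constant sequence $0$ is a $\nu$-path with zero residuals.

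**Lemma S3.** *The constants $\delta$, $\nu$ and $\rho<1$ can be chosen so that every point of every $\nu$-path is good. Moreover, corresponding points of time $t$ on two $\nu$-paths satisfy*

$$
\|h-h'\|\le C\rho^t\|h_0-h_0'\|+C\kappa,\tag{S4}
$$

*where $\kappa$ is the sum, over the two paths, of the supremum of the residual norms.*

*Proof.* We use induction on the length. Starting points are good. Assume that all points except possibly the last are good. By (S3) and convexity, a block step from a good point ends in $\mathcal B$. By (S2), a normalization from a good point ends in $2\mathcal B$.

*Step 1: rows.* During a sweep, the coordinates of a factor row are updated once each, in order, and row $0$ is updated as a whole. By Lemma S1(b), after each update the corresponding partial gradient of $Q_i$ is at most $\nu+C\delta\le C\delta$. Lemma S1(c) allows us to apply Lemma S2 to $Q_i$. A normalization adds at most $C\delta$ to $Q_i$. Thus every point of time $t$ satisfies

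$$
E(h)\le\rho_0^tE_0+C\delta,\qquad\|h\|_\infty\le\omega_t:=C(\rho_0^{t/2}+\sqrt\delta).\tag{S5}
$$

In particular, $E(h)\le E_0+1$ for small $\delta$.

*Step 2: the linearized sweep.* Let $S$ be the linear map given by one exact sweep on $Q(y)=\langle y,Hy\rangle$. The diagonal blocks of $H$ are at least $cI$ by Lemma S1(c). By Lemma S1(d), $H\Pi=H$, and so

$$
Q(y)=\langle\Pi y,Hy\rangle\le CQ(y)^{1/2}\|Hy\| .
$$

Lemma S2 therefore applies with $s=0$. Increasing $\rho_0$ if necessary, we have $Q(Sy)\le\rho_0Q(y)$ with $\rho_0\in[1/2,1)$. The norm $\|y\|_*=Q(y)^{1/2}+\|y-\Pi y\|$ is equivalent to $\|y\|$, and

$$
\|\Pi Sy\|_*=Q(Sy)^{1/2}\le\sqrt{\rho_0}\,\|y\|_* .
$$

*Step 3: two paths.* Let $\Delta_t=h_t-h_t'$, and let $\Delta^l$ be the difference after block $l$ of the following sweep. With the other blocks held at a good point, $L$ is $c$-strongly convex in block $l$ on $\mathcal B$, by Lemma S1(b,c). Its gradient is Lipschitz by Lemma S1(a). Hence $\|\Delta^l\|\le C(\|\Delta^{l-1}\|+\kappa)$, and so

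$$
\|\Delta^l\|\le C(\|\Delta_t\|+\kappa).\tag{S6}
$$

Subtract the two residuals and use Lemma S1(a) with (S5). Block $l$ of $H\Delta^l$ then has norm at most $C(\omega_t\|\Delta_t\|+\kappa)$. For the exact sweep $S$, that block is zero. Solving for the blocks in order gives

$$
\|\Delta^n-S\Delta_t\|\le C(\omega_t\|\Delta_t\|+\kappa).
$$

By (S2) and Step 2,

$$
\|\Delta_{t+1}\|_*\le\big(\sqrt{\rho_0}+C\sqrt\delta+C\rho_0^{t/2}\big)\|\Delta_t\|_*+C\kappa .
$$

Fix $\delta$ so small that $\rho=\sqrt{\rho_0}+C\sqrt\delta<1$. Since $\sum_t\rho_0^{t/2}<\infty$, any $k$ consecutive factors in this recursion have product at most $C\rho^k$. Together with (S6), this proves (S4).

Finally, compare with the zero path. The last point has $\|h\|\le C\nu$, which is at most $\delta$ once $\nu$ is small enough. So the last point is good, and the induction is complete. ∎

### S3 The noise

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) in the following form. Let $Z_e$ be independent centered symmetric $m\times m$ matrices. Suppose $\mathbb EZ_e^k\preceq\frac{k!}2B^{k-2}V_e$ for all integers $k\ge2$, and put $v=\|\sum_eV_e\|_{\rm op}$. Then, with probability at least $1-m\exp(-s)$, the largest eigenvalue of $\sum_eZ_e$ is at most $\sqrt{2vs}+2Bs$. The case $m=1$ is the scalar inequality.

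**Lemma S4.** *Let $\mathcal B$ be any fixed cube and $\bar h\in\mathcal B$ a nonrandom point. With probability at least $1-Cd^{-2}$, the following hold for all $h\in\mathcal B$, all rows $i$, and all $x$ in the cube of row $i$:*

(a) *$\|\nabla\hat L(h)-\nabla L(h)\|\le C\varepsilon$.*

(b) *$|\nabla\hat L_i(x;h)-\nabla L_i(x;h)|\le C\varepsilon+C(1+\varepsilon\sqrt d)\|h-\bar h\|$.*

*Proof.* Put $G_e=\mathcal D_e\{\mathcal Y_e-\psi'(\mathcal X_e^*)\}/\phi_0$, $G_e'=\mathcal D_e-\mathcal P_e$ and $W_e=|G_e|+|G_e'|$. The moment generating function of $\mathcal Y_e$ is uniformly bounded on $[-1,1]$. Hence $\mathbb EW_e^k\le C^kk!\,p$ for $k\ge1$. Differentiating in $h_e$ gives

$$
\nabla(\hat\Phi_e-\Phi_e)=-\frac{G_e\nabla z_e+G_e'\nabla\zeta_e}{p\alpha}+\frac{G_e'}{p}\,\frac{\psi'(\mathcal X_e)-\psi'(\mathcal X_e^*)}{\alpha\phi_0}\,\nabla z_e.\tag{S7}
$$

This vector is centered. On the cube, it and its derivative are bounded by $CW_e/(p\alpha)$.

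Bernstein's inequality and a union bound give the following three facts with probability at least $1-Cd^{-2}$.

- The sum of $W$ over each fiber is at most $C(pd+\log d)$.
- The sum of $W$ over each matrix slice is at most $Cpd^2$.
- Each matrix slice of $G$ or $G'$ has operator norm at most $C(\sqrt{pd\log d}+\log d)$.

For the last fact, apply the inequality to the symmetric dilation of the slice, for which $B\le C$ and $v\le Cpd$. We work on the event where all three hold.

(a) Let $\Xi=\nabla\hat L-\nabla L$. In the sup norm, $\Xi$ is bounded by $C/\alpha$ and is $C/\alpha$-Lipschitz. For fixed $h$ and fixed $y$ with $\|y\|_\infty\le C/\alpha$, apply the scalar inequality to $\langle\Xi(h),y\rangle$. Here $v=C\|y\|^2/(Np\alpha^2)$ and $B=C/(Np\alpha^2)$. Taking $s=C'd\log d$ gives

$$
\langle\Xi(h),y\rangle\le C(\varepsilon\|y\|+\varepsilon^2).
$$

A grid of mesh $d^{-4}$ for the pair $(h,y)$ has at most $\exp(Cd\log d)$ points. By (S1), rounding to it costs $O(\varepsilon^2)$. For large $C'$, the bound therefore holds for all such pairs. Taking $y=\Xi(h)$ proves (a).

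(b) For row $0$, this follows from (a). By symmetry, let $i$ belong to mode 1.

First keep the rows of modes 2 and 3 at their values in $\bar h$. Apply the scalar inequality over the slice with $s=C'\log d$, and use a grid of mesh $d^{-4}$ for the $R+2$ coordinates of $(x,\beta)$. This bounds the noise by $C(\varepsilon+\alpha\varepsilon^2)\le C\varepsilon$, uniformly in $i,x,\beta$.

Now move those rows to their values in $h$, and put $\Delta=h-\bar h$. The Cauchy–Schwarz inequality and the fiber and slice sums give

$$
\frac1{pd^2}\sum_{j,k}W_{ijk}\{|\Delta(j)|+|\Delta(k)|\}\le C\Big(1+\frac{\log d}{pd}\Big)^{1/2}\|\Delta\|\le C(1+\alpha\varepsilon\sqrt d)\|\Delta\|.\tag{S8}
$$

The multiplier of $G_e'/p$ in the last term of (S7) is $C$-Lipschitz in $h_e$. So (S8) bounds the change in the slice average of that term.

The first term of (S7) contributes to coordinate $r$ the bilinear form

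$$
-\frac{\gamma_r}{p\alpha d_2d_3}\sum_{j,k}(G_{ijk}+b_1G'_{ijk})f_{r2}(j)f_{r3}(k).
$$

We claim that its change is at most

$$
\frac C\alpha\Big(\frac{\log d}{pd}\Big)^{1/2}\|\Delta\|\le C\varepsilon\sqrt d\,\|\Delta\| .
$$

If $pd\le\log d$, this follows from the first inequality in (S8). If $pd>\log d$, it follows from the operator norm bound, which is then $C\sqrt{pd\log d}$. ∎

### S4 Conclusion

Take $r_0$ small enough that the starting point $h_0$ has $\|h_0\|\le\nu$. Run the algorithm from $h_0$ with $L$ in place of $\hat L$. By (S3) and Lemma S3, every minimization has a solution, and the result is a nonrandom $\nu$-path with zero residuals. By (S4) and (S1), its points after time $C\log d$ are within $\varepsilon$ of $0$.

Call its first $O(\log d)$ points, together with $0$, the *reference points*. With probability at least $1-C/d$, Lemma S4 holds at all of them. Let $C_1$ be the constant in its part (a).

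We show by induction that the sample algorithm generates a $\nu$-path with residual norms at most $C_1\varepsilon$. Suppose this holds up to the current point $h$. By Lemma S3, $h$ is good and lies within $C\varepsilon$ of a reference point. For small $c_0$, Lemma S4(b) gives

$$
|\nabla\hat L_i(x;h)-\nabla L_i(x;h)|\le C(\varepsilon+\varepsilon^2\sqrt d)\le\nu\tag{S9}
$$

for every row $i$ and every $x$ in its cube.

By (S3) and (S9), the convex function $\hat L_i(\cdot\,;h)$ has positive slope at every exit point of the next block. Its minimizers over that block therefore exist and lie inside the cube. The minimizer is unique, since an analytic function that is constant on a segment is constant on the whole line.

At the new point, $\nabla_l\hat L=0$. So the rows of the residual are at most $\nu$ by (S9), and its norm is at most $C_1\varepsilon$ by Lemma S4(a). The new point is good by Lemma S3, so its factors are nonzero. This completes the induction.

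Comparing the sample path with the zero path in (S4) gives

$$
\|h_t\|\le C\rho^t\|h_0\|+C\varepsilon,
$$

which is (2).

If $\varepsilon\sqrt d\le K$, use $0$ as the only reference point. Comparison with the zero path gives $\|h\|\le C(r_0+\varepsilon)$. The left side of (S9) is then at most $C(r_0+\varepsilon)\le\nu$ for small $r_0$ and $c_0$. The same induction applies, on an event that does not depend on the start. ∎

## References

Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45, 77–120.

Beck, A. and L. Tetruashvili (2013). On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization* 23, 2037–2060.

Cai, C., G. Li, H. V. Poor, and Y. Chen (2022). Nonconvex low-rank tensor completion from noisy data. *Operations Research* 70, 1219–1237.

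Chen, X., X. Niu, G. Xu, and J. Zhu (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Chen, Y. and X. Li (2024). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.

Huang, C. and Y. Gu (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Jain, P. and S. Oh (2014). Provable tensor factorization with missing data. arXiv:1406.2784.

Luo, Z.-Q. and P. Tseng (1993). Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research* 46, 157–178.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uschmajew, A. (2012). Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM Journal on Matrix Analysis and Applications* 33, 639–652.

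Zhang, M., B. Cai, W. W. Sun, and J. Zhang (2025). Generalized tensor completion with non-random missingness. arXiv:2509.06225.
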